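# Dimension-Free Symmetrization and Talagrand Inequalities for Latin Hypercube Sampling, with Application to Sequential SAA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sample average approximation (SAA) rest on error bounds that are uniform over decisions. Under independent and identically distributed (iid) sampling, such bounds usually come from symmetrization and from Talagrand's concentration inequality. We prove both for Latin hypercube sampling (LHS), with constants that do not depend on the number $d$ of random inputs. Symmetrization holds with constant 6 for every countable class of integrable functions, and Talagrand's inequality holds in Bernstein form for every countable uniformly bounded class. The usual uniform bounds for Lipschitz costs, and for bounded costs of finite Vapnik–Chervonenkis (VC) dimension, follow in every dimension. For arbitrary countable classes, the worst ratio between the expected uniform errors of LHS and iid sampling with $m$ points has exact order $\min\{m,d/\log(1+d)\}$. For fixed $d$, every countable Donsker class satisfies a functional central limit theorem under LHS. Scrambled nets behave differently. With the dimension, base and quality parameter fixed, their worst-case uniform rate on classes that have the iid rate $m^{-1/2}$ is exactly $m^{-1/(2d)}$.

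## 1. INTRODUCTION

A *stochastic program* asks for a minimizer of $z(x)=\int F(x,u)\,du$ over a set $\mathcal X$, where $u\in[0,1)^d$ is the vector of uniform random numbers that generates a scenario $\xi(u)$. In a two-stage stochastic linear program (2SLP), $F(x,u)=c^\top x+Q(x,\xi(u))$, with $Q$ the optimal value of the second-stage problem. SAA draws points $U_1,\dots,U_m$ and minimizes $z_m(x)=m^{-1}\sum_iF(x,U_i)$.

The points are often dependent by design. LHS is a common choice, and it performs well on test problems with dozens of random inputs [15]. The adaptive sequential SAA framework of Pasupathy and Song [22] admits any design that satisfies

$$\mathbb E\Big[\sup_{x\in\mathcal X}|z_m(x)-z(x)|^2\Big]\le\frac{\kappa_0}{m}.\tag{1.1}$$

For LHS and randomized quasi-Monte Carlo, they support (1.1) with variance bounds at a fixed $x$, and they point out that the supremum remains to be treated.

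For iid points, such suprema are the subject of empirical process theory, whose basic inequalities are proved by exchanging or resampling one point at a time. Resampling a point independently destroys a Latin hypercube, and the repair can involve $d$ other points. This raises three questions.

- **(a)** Do the basic inequalities of empirical process theory hold for LHS, and must their constants grow with $d$?
- **(b)** Does every uniform bound or functional limit theorem for iid sampling carry over to LHS, however it was proved?
- **(c)** Is the same true of scrambled nets, whose variance at each fixed $x$ is also within a constant factor of the iid variance?

We answer all three.

### 1.1 Summary and Insight on Main Results

Function classes are countable throughout, to avoid measurability questions.

For (a), the inequalities hold with universal constants. Theorem 3.1 shows that the LHS error of any integrable vector-valued function is dominated, in convex order, by six times the Rademacher average on the same points. Any bound on Rademacher averages that holds for all point sets therefore applies to LHS. Theorem 4.3 is Talagrand's inequality for LHS and uniformly bounded classes. Neither theorem requires monotonicity, smoothness or approximate additivity.

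Section 6 deduces (1.1), with $\kappa_0$ free of $d$, for square-integrable Lipschitz costs and for bounded costs of finite VC dimension. It also gives a feasibility bound for VC classes and a finite-sample stopping rule for bounded costs.

For (b), the answer is yes, but now a dependence on $d$ is unavoidable. Theorem 5.1 finds the best comparison constant, up to a universal factor, between $m$ LHS points and $M\le m$ iid points. It shows that $m$ LHS points are always worth order $m/d$ iid points, and in the worst case no more. For fixed $d$, it yields a functional central limit theorem for every Donsker class (Theorem 5.2).

For (c), the answer is no when $d\ge2$. For fixed net parameters, $m$ scrambled net points are worth only order $m^{1/d}$ iid points in the worst case (Theorems 7.1 and 7.2). There are 2SLPs with $n$ first-stage variables for which LHS reaches any fixed accuracy with $O(n)$ scenarios, while a scrambled net admits a bad sample-path solution until $m$ has order $n^d$. These examples may have exponentially many second-stage constraints, and their right-hand sides are discontinuous in $u$.

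The proofs for (a) avoid repairing the hypercube one coordinate at a time. For symmetrization, we pass from the sample to the true distribution through an intermediate object, the uniform distribution on the product of the strata occupied by a random half of the sample. Both steps are controlled by conditional expectations of Rademacher sums. For concentration, we resample two points jointly in all coordinates. The $d$ entropy terms belonging to one pair of points then telescope to a single term.

### 1.2 Related Literature

LHS was introduced in [18]. For one integrand, Stein [26] identified the asymptotic variance, Owen [19] and Loh [16] proved central limit theorems, and Owen [20] showed that the variance is at most $m/(m-1)$ times the iid variance. Drew and Homem-de-Mello [6] proved large deviation bounds under structural conditions such as monotonicity. Dimension-free exponential bounds for one integrand can also be obtained by tensorizing the permanent inequality of [4], so we claim no novelty for that special case.

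The closest uniform result we know is due to Gnewuch and Hebbinghaus [10]. They bound the star discrepancy of LHS by $O(\sqrt{d/m})$, using a negative dependence property of boxes. Theorem 6.1 gives $O(\sqrt{V/m})$ for every class of sets of VC dimension $V$. Hakimi [12] proves a central limit theorem for Z-estimators under LHS. Suprema over one random permutation are studied in [23]. Concentration inequalities for several independent permutations [17] apply to LHS, but their direct use costs a factor $d$ in the variance.

In stochastic programming, Homem-de-Mello [14] transfers pointwise limit theorems for dependent sampling to SAA under additional structure. The effect of LHS on bias is studied in [8], and validation with dependent batches in [5]. See [21] for scrambled nets, and [13] for their use in structured 2SLPs. Our negative examples lack that structure.

We use the classical ghost-sample idea [28] and the entropy method [2] for Talagrand's inequality [27]. Lemma 4.1 combines the modified logarithmic Sobolev inequality for transpositions [1, 9] with two known ideas. These are the comparison of entropy forms for functions with bounded ratios [24], and the tensorization of block factorizations [3]. The rejection coupling in Section 5 resembles that of [11]. The 2SLP in Section 7 adapts a construction of Feldman [7].

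### 1.3 Organization of the Paper

Section 2 fixes notation and lists the known results we use. Sections 3 and 4 prove the two main inequalities, and Section 5 compares LHS with iid sampling. Section 6 treats SAA, and Section 7 treats scrambled nets.

## 2. PROBLEM SETUP

Write $[m]=\{1,\dots,m\}$. The intervals $I_s=[(s-1)/m,s/m)$, $s\in[m]$, are called *strata*. Let $\pi_1,\dots,\pi_d$ be uniform random permutations of $[m]$, and let $\zeta_1,\dots,\zeta_m$ be uniform on $[0,1)^d$, all independent. The Latin hypercube sample $U=(U_1,\dots,U_m)$ is

$$U_{i\ell}=\frac{\pi_\ell(i)-1+\zeta_{i\ell}}{m},\qquad i\in[m],\ \ell\in[d].\tag{2.1}$$

We call the $U_i$ *rows*. They are exchangeable, and each is uniform on the cube. Given any set of rows, each remaining row is uniform on the product, over the coordinates, of the unions of unused strata. Two points are *compatible* if they lie in different strata in every coordinate.

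### 2.1 Further Notation and Convention

Let $P$ be Lebesgue measure on $[0,1)^d$, and write $Pf=\int f\,dP$. Let $P_m$ be the empirical measure of $U$, and $P^{\rm iid}_M$ that of $M$ iid uniform points. For a class $\mathcal F$ and a signed measure $\mu$, put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. Suprema over $\mathcal X$ are assumed to reduce to a countable subset, as they do under Assumption 1 below.

The $\varepsilon_i$ are iid uniform signs, independent of the sample, and $\mathbb E_\varepsilon$ integrates over them alone. The letters $C,C',c$ denote positive universal constants that may change between occurrences. The optimal values of $z$ and $z_m$ are $z^*$ and $z_m^*$, and $\mathcal S^*$ is the set of minimizers of $z$.

For integrable random vectors in $\mathbb R^J$, we write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi:\mathbb R^J\to\mathbb R$. Jensen's inequality gives two rules.

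- Every conditional expectation of $Y$ is $\preceq Y$.
- If $X_j\preceq a_jY$ with $a_j>0$, then $\sum_jX_j\preceq(\sum_ja_j)Y$, whatever the dependence among the finitely many $X_j$.

For a positive random variable $G$, put $\operatorname{Ent}G=\mathbb E\phi(G)-\phi(\mathbb EG)$, where $\phi(a)=a\log a$. Also put $\Psi(a,b)=(a-b)(\log a-\log b)$.

### 2.2 Assumptions

The following assumptions are used only in the applications.

**Assumption 1 (Lipschitz Cost).** The set $\mathcal X\subset\mathbb R^n$ is compact with diameter $D$. For some $x_0\in\mathcal X$, $F(x_0,\cdot)$ has finite variance $\sigma_0^2$. Moreover, $|F(x,u)-F(y,u)|\le L(u)\|x-y\|_2$ with $PL^2<\infty$.

**Assumption 2 (Bounded VC Cost).** We have $0\le F\le B$, and the subgraphs of the functions $F(x,\cdot)$ form a class of VC dimension at most $V$, where $V\ge1$.

Assumption 1 covers 2SLPs with compact $\mathcal X$, a fixed recourse matrix, finite second-stage values, and data with finite fourth moments. Indeed, the dual vertices are then bounded by a constant times the norm of the second-stage cost vector. Assumption 2 allows discontinuous costs.

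### 2.3 Known Results

**(K1) Chaining** [28, Sections 2.2, 2.6 and 2.14]. For any fixed points $u_1,\dots,u_m$, Assumptions 1 and 2 give, respectively,

$$\mathbb E_\varepsilon\sup_x\Big|\sum_i\varepsilon_i\big(F(x,u_i)-F(x_0,u_i)\big)\Big|^2\le CnD^2\sum_iL(u_i)^2,$$

$$\mathbb E_\varepsilon\sup_x\Big|\sum_i\varepsilon_iF(x,u_i)\Big|^2\le CB^2Vm.$$

**(K2) Entropy** [2, Chapters 4–6]. Let $\log G$, $Y$ and $Z$ be bounded.

1. If $G$ is a function of independent variables, then $\operatorname{Ent}G$ is at most the sum of its expected entropies in the individual variables.
2. $\operatorname{Ent}G\le\frac12\mathbb E\Psi(G,G')$, where $G'$ is an independent copy of $G$.
3. $\mathbb E[GY]\le\operatorname{Ent}G+\mathbb EG\,\log\mathbb Ee^Y$.
4. If $Z$ lies in an interval of length $a$, then $\operatorname{Ent}e^{\lambda Z}\le\frac18\lambda^2a^2\,\mathbb Ee^{\lambda Z}$.
5. If $\operatorname{Ent}e^{\lambda Z}\le w\lambda^2\mathbb Ee^{\lambda Z}$ for $|\lambda|\le\lambda_0$, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le w\lambda^2$ on the same range.

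**(K3) Random transpositions** [1, 9]. For a uniform permutation $\pi$ of $[m]$ and a positive function $G$,

$$\operatorname{Ent}G(\pi)\le\frac1m\sum_{i<j}\mathbb E\,\Psi\big(G(\pi),G(\pi\circ(i\,j))\big).$$

**(K4) Central limit theorem** [19]. Let $f^\circ=f-Pf-\sum_\ell(P[f\mid u_\ell]-Pf)$ be the non-additive part of $f$. For fixed $d$ and bounded measurable $f$, $\sqrt m(P_m-P)f$ converges in distribution to $N(0,P(f^\circ)^2)$.

## 3. SYMMETRIZATION

For iid points, the following inequality holds with constant 2.

**Theorem 3.1 (Symmetrization).** *For all $m,d,J\ge1$ and every integrable $f:[0,1)^d\to\mathbb R^J$,*

$$\sum_{i=1}^m\big(f(U_i)-Pf\big)\ \preceq\ 6\sum_{i=1}^m\varepsilon_if(U_i).\tag{3.1}$$

*In particular, for every countable class $\mathcal F\subset L^1(P)$ and every $p\ge1$,*

$$\mathbb E\|P_m-P\|_{\mathcal F}^p\le\mathbb E\sup_{f\in\mathcal F}\Big|\frac6m\sum_i\varepsilon_if(U_i)\Big|^p.\tag{3.2}$$

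*Proof.* Put $R=\sum_i\varepsilon_if(U_i)$. For nonempty $A\subseteq[m]$, let

$$K_A=\prod_{\ell=1}^d\ \bigcup_{i\in A}I_{\pi_\ell(i)},$$

and let $\mu_A$ be the average of $f$ over $K_A$. Put $\mu_\emptyset=0$.

*Step 1: from the sample to the product sets.* Condition on the signs and on the rows with positive sign. Let $A=\{i:\varepsilon_i=-1\}$. The set $K_A$ is then determined, and each row in $A$ is uniform on it. The conditional expectation of $R$ is therefore $\sum_{i\notin A}f(U_i)-|A|\mu_A$. Taking the conditional expectation of this last vector given $U$, we obtain

$$\frac12\sum_if(U_i)-2^{-m}\sum_{A\subseteq[m]}|A|\mu_A\ \preceq\ R.\tag{3.3}$$

*Step 2: from a product set to the cube.* Now fix a deterministic nonempty $A$. We claim that

$$|A|(\mu_A-Pf)\preceq2R.\tag{3.4}$$

Given the signs, put $A_\pm=\{i\in A:\varepsilon_i=\pm1\}$, and construct a random injection $\theta:A\to[m]$ in two stages.

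- Map $A_-$ into $[m]$ by a uniform random injection.
- Then map $A_+$ into $A\setminus\theta(A_-)$ by a uniform random injection.

The second stage is possible because $|A\setminus\theta(A_-)|\ge|A|-|A_-|=|A_+|$. For $i\in A_-$, the index $\theta(i)$ is uniform on $[m]$. For $i\in A_+$, it is uniform on $A$, because the law of $\theta$ is unchanged when the elements of $A$ are permuted in the target.

Let $\theta_1,\dots,\theta_d$ be conditionally independent copies of $\theta$ given the signs, drawn independently of $(\pi,\zeta)$. Define points $Y_i$, $i\in A$, by

$$Y_{i\ell}=\frac{\pi_\ell(\theta_\ell(i))-1+\zeta_{i\ell}}m,$$

and put $R'=\sum_{i\in A}\varepsilon_if(Y_i)$. We condition in two ways.

First, condition on the signs and on all the $\theta_\ell$. The maps $\pi_\ell\circ\theta_\ell$ are then independent uniform injections of $A$ into $[m]$. Hence $(Y_i)_{i\in A}$ has the law of $(U_i)_{i\in A}$ and is independent of the signs. So $R'$ has the law of $\sum_{i\in A}\varepsilon_if(U_i)$, which is a conditional expectation of $R$. Thus $R'\preceq R$.

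Second, condition on the signs and on all the $\pi_\ell$. The coordinates of each $Y_i$ are then independent. The point $Y_i$ is uniform on $K_A$ if $\varepsilon_i=1$, and uniform on the whole cube if $\varepsilon_i=-1$. Averaging over the signs gives

$$\mathbb E[R'\mid\pi_1,\dots,\pi_d]=\tfrac12|A|(\mu_A-Pf).$$

This proves (3.4). It also holds for $A=\emptyset$, since $\mathbb ER=0$.

*Step 3: conclusion.* Averaging (3.4) over all $A$ gives

$$2^{-m}\sum_A|A|\mu_A-\frac m2Pf\preceq2R.$$

Adding (3.3) and multiplying by 2 yields (3.1). For (3.2), apply (3.1) to finite subclasses with $\Phi=\|\cdot\|_\infty^p$, and use monotone convergence. ∎

Two features of the theorem deserve mention.

1. The proof remains valid if the uniform law on each stratum is replaced by any other law on that stratum, and $P$ by the product of the resulting marginals. It therefore covers sums $\sum_ia(\pi_1(i),\dots,\pi_d(i))$ for arbitrary vector-valued arrays $a$.
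2. LHS integrates $\sum_\ell g_\ell(u_\ell)$ exactly when each $g_\ell$ is constant on strata. Any such function may be subtracted from $f$ before the theorem is applied, so the bound can reflect the variance reduction of LHS.

## 4. CONCENTRATION

In this section $m\ge2$. Two possible values of $U$ are *adjacent* if they differ in at most two rows. Let $\mathcal G_{ij}$ be the $\sigma$-field generated by the rows other than $i$ and $j$. For a positive function $G$ of $U$, put

$$\mathcal D_{ij}(G)=\mathbb E\phi(G)-\mathbb E\phi\big(\mathbb E[G\mid\mathcal G_{ij}]\big).$$

This is the expected conditional entropy of $G$ given $\mathcal G_{ij}$. The following lemma replaces the subadditivity of entropy over independent rows.

**Lemma 4.1 (Factorization over Pairs of Rows).** *Suppose that $\log G$ is bounded and changes by at most 1 between adjacent samples. Then, for every $d$,*

$$\operatorname{Ent}G\le\frac{24}{m-1}\sum_{i<j}\mathcal D_{ij}(G).$$

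*Proof.* Regard $G$ as a function of the independent variables $\pi=(\pi_1,\dots,\pi_d)$ and $\zeta_1,\dots,\zeta_m$. By (K2.1),

$$\operatorname{Ent}G\le\mathbb E\operatorname{Ent}_\pi G+\sum_i\mathbb E\operatorname{Ent}_{\zeta_i}G.\tag{4.1}$$

For every $j\ne i$, Jensen's inequality gives $\mathbb E\operatorname{Ent}_{\zeta_i}G\le\mathcal D_{ij}(G)$. The last sum in (4.1) is thus at most $\frac2{m-1}\sum_{i<j}\mathcal D_{ij}(G)$.

For the first term, put $G_\ell=\mathbb E[G\mid\zeta,\pi_1,\dots,\pi_\ell]$. Let $\tau_{ij}^\ell$ be the map that replaces $\pi_\ell$ by $\pi_\ell\circ(i\,j)$. It preserves the law of $U$ and changes only rows $i$ and $j$. The chain rule for entropy and (K3) give

$$\mathbb E\operatorname{Ent}_\pi G=\sum_{\ell=1}^d\mathbb E\operatorname{Ent}_{\pi_\ell}G_\ell\le\frac1m\sum_{i<j}\sum_{\ell=1}^d\mathbb E\Psi(G_\ell,G_\ell\circ\tau_{ij}^\ell).\tag{4.2}$$

Let $h(a,b)=\frac12(\phi(a)+\phi(b))-\phi(\frac{a+b}2)$ be the two-point entropy, which is jointly convex. We have

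$$\Psi(a,b)\le\frac{(a-b)^2}{\min\{a,b\}},\qquad h(a,b)\ge\frac{(a-b)^2}{8\max\{a,b\}}.$$

The ratio of $G_\ell$ to $G_\ell\circ\tau_{ij}^\ell$ lies in $[1/e,e]$, because this holds for $G$ and is preserved by integration. Since $8e<22$, we may replace $\Psi$ by $22h$ in (4.2).

Fix $i<j$. Define $H_d=G$ and, recursively, $H_{\ell-1}=\frac12(H_\ell+H_\ell\circ\tau_{ij}^\ell)$. Then $G_\ell$ is the integral of $H_\ell$ over $\pi_{\ell+1},\dots,\pi_d$, and this integration commutes with $\tau_{ij}^\ell$. By convexity of $h$,

$$\mathbb Eh(G_\ell,G_\ell\circ\tau_{ij}^\ell)\le\mathbb Eh(H_\ell,H_\ell\circ\tau_{ij}^\ell)=\mathbb E\phi(H_\ell)-\mathbb E\phi(H_{\ell-1}).$$

The sum over $\ell$ telescopes to $\mathbb E\phi(G)-\mathbb E\phi(H_0)$. Since $\mathbb E[H_0\mid\mathcal G_{ij}]=\mathbb E[G\mid\mathcal G_{ij}]$, Jensen's inequality bounds this difference by $\mathcal D_{ij}(G)$. Hence $\mathbb E\operatorname{Ent}_\pi G\le\frac{22}m\sum_{i<j}\mathcal D_{ij}(G)$, and the lemma follows from (4.1). ∎

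**Corollary 4.2 (Bounded Differences).** *Suppose that a bounded measurable function $g$ of $U$ changes by at most $a>0$ between adjacent samples. Then, for $0<t\le3m/2$,*

$$\mathbb P\{g>\mathbb Eg+a\sqrt{6mt}\}\le e^{-t}.$$

*Proof.* For $|\lambda|\le1/a$, Lemma 4.1 and the conditional form of (K2.4) give $\operatorname{Ent}e^{\lambda g}\le\frac32ma^2\lambda^2\mathbb Ee^{\lambda g}$. Apply (K2.5) and Markov's inequality with $\lambda=a^{-1}\sqrt{2t/(3m)}$. ∎

The next theorem replaces the worst-case scale $\sqrt m$ by one that depends on second moments.

**Theorem 4.3 (Talagrand's Inequality).** *Let $\mathcal F$ be a countable class of measurable functions with $|f|\le B$. Put*

$$Z=\sup_{f\in\mathcal F}\sum_if(U_i),\qquad v=\mathbb E\sup_{f\in\mathcal F}\sum_if(U_i)^2.$$

*Then, for every $d\ge1$ and $t>0$,*

$$\mathbb P\big\{|Z-\mathbb EZ|>C(\sqrt{vt}+Bt)\big\}\le2e^{-t}.\tag{4.3}$$

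*Moreover, $v\le m\sup_fPf^2+12B\,\mathbb E\sup_f\sum_i\varepsilon_if(U_i)$.*

*Proof.* By scaling, take $B=1$. With $K=192e$, we prove that

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le4Kv\lambda^2\qquad\text{for }|\lambda|\le\frac1{2K}.\tag{4.4}$$

Markov's inequality then gives (4.3). By dominated convergence, we may assume that $\mathcal F$ is finite. Put $W(U)=\max_f\sum_if(U_i)^2$, and let $f^*$ be a measurably chosen maximizer in the definition of $Z$.

*Step 1: an entropy bound.* Let $|\lambda|\le1/4$ and $G=e^{\lambda Z}$. Since $Z$ changes by at most 4 between adjacent samples, Lemma 4.1 applies. Let $U^{ij}$ be a conditionally independent copy of $U$ given $\mathcal G_{ij}$, with corresponding values $Z^{ij}$ and $G^{ij}$. By (K2.2), exchangeability, and the bound $\max\{G,G^{ij}\}\le eG$,

$$\mathcal D_{ij}(G)\le\mathbb E\big[\Psi(G,G^{ij})\mathbf 1\{Z>Z^{ij}\}\big]\le e\lambda^2\,\mathbb E\big[G\,(Z-Z^{ij})_+^2\big].$$

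Using $f^*$ as a candidate in $Z^{ij}$ gives

$$(Z-Z^{ij})_+^2\le4\big(f^*(U_i)^2+f^*(U_j)^2+f^*(U_i^{ij})^2+f^*(U_j^{ij})^2\big).$$

We collect the resampled rows into one Latin hypercube sample. Independently of $U$ and of each other, choose a uniform nontrivial cyclic shift $\gamma$ of $[m]$ and a uniform subset $S$ of $[d]$. Define $\tilde U$ by (2.1), with fresh variables $\zeta$ and with $\pi_\ell$ replaced by $\pi_\ell\circ\gamma$ for $\ell\in S$. Then $\tilde U$ has the law of $U$.

The index $\gamma(i)$ is uniform on $[m]\setminus\{i\}$. Given $U$ and $\gamma(i)=j$, the row $\tilde U_i$ takes its stratum in each coordinate from row $i$ or row $j$, by independent fair choices. This is also the conditional law of $U_i^{ij}$ given $U$. Therefore

$$\frac1{m-1}\sum_{i<j}\mathbb E\big[f^*(U_i^{ij})^2+f^*(U_j^{ij})^2\mid U\big]=\mathbb E\Big[\sum_if^*(\tilde U_i)^2\Bigm|U\Big]\le\mathbb E[W(\tilde U)\mid U].$$

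With $Y=\frac12(W(U)+W(\tilde U))$, Lemma 4.1 now gives $\operatorname{Ent}G\le K\lambda^2\mathbb E[GY]$.

Put $\psi(s)=\log\mathbb Ee^{sW(U)}$. By convexity, $\log\mathbb Ee^{sY}\le\psi(s)$. Applying (K2.3) to $sY$, we get, for all $s>0$,

$$\operatorname{Ent}G\le\frac{K\lambda^2}s\big(\operatorname{Ent}G+\psi(s)\,\mathbb EG\big).\tag{4.5}$$

*Step 2: a bound on $\psi$.* Apply Step 1 to the class $\{f^2:f\in\mathcal F\}$. Because $f^4\le f^2$, inequality (4.5) holds for $G=e^{\lambda W(U)}$ with the same function $\psi$. For this $G$ we have $\operatorname{Ent}G/\mathbb EG=\lambda\psi'(\lambda)-\psi(\lambda)$. Taking $s=\lambda\in(0,1/K)$ and rearranging gives

$$\lambda(1-K\lambda)\psi'(\lambda)\le\psi(\lambda).$$

So $(\lambda^{-1}-K)\psi(\lambda)$ is nonincreasing. Its limit at zero is $v$, and hence $\psi(1/(2K))\le v/K$.

*Step 3: conclusion.* Return to $G=e^{\lambda Z}$ and take $s=1/(2K)$ in (4.5). This gives

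$$\operatorname{Ent}G\le2K^2\lambda^2\operatorname{Ent}G+2Kv\lambda^2\mathbb EG.$$

For $|\lambda|\le1/(2K)$, it follows that $\operatorname{Ent}G\le4Kv\lambda^2\mathbb EG$. Then (K2.5) yields (4.4).

For the bound on $v$, apply (3.1) to the functions $f^2$, with $\Phi$ the largest coordinate. Then apply the contraction principle [2, Chapter 11] to the map $y\mapsto y^2$, which is $2B$-Lipschitz on $[-B,B]$. ∎

## 5. COMPARISON WITH IID SAMPLING

The Rademacher average in (3.2) is evaluated at the LHS points. A class may be small on typical iid points and large on Latin ones, so a direct comparison with iid sampling needs a further argument.

**Theorem 5.1 (Sharp Comparison).** *Let $1\le M\le m$ and $p\in[1,2]$, and put*

$$s=\frac md\log\Big(1+\frac{Md}m\Big),\qquad\Lambda=\frac M{1+s}.$$

*For every countable class $\mathcal F\subset L^1(P)$,*

$$\big(\mathbb E\|P_m-P\|_{\mathcal F}^p\big)^{1/p}\le C\Lambda\,\big(\mathbb E\|P_M^{\rm iid}-P\|_{\mathcal F}^p\big)^{1/p}.\tag{5.1}$$

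*Conversely, for all such $m$, $M$ and $d$, there is a finite class of indicator functions for which the left side is at least $1/2$ and $(\mathbb E\|P_M^{\rm iid}-P\|_{\mathcal F}^p)^{1/p}\le C/\Lambda$.*

*Proof.* Put $y=Md/m$, and note that $s\le M$.

*Upper bound.* We may center each function, so that $Pf=0$. Scan an infinite iid sequence $X_1,X_2,\dots$, and accept a point if it is compatible with all points accepted earlier. The accepted points $Y_1,\dots,Y_m$ have the law of $U$. After $i$ acceptances, the acceptance probability is $(1-i/m)^d$, whichever points were accepted. The waiting times are therefore independent of $(Y_1,\dots,Y_m)$.

Let $k=\max\{1,\lfloor s/4\rfloor\}$, so that $k\ge(1+s)/9$. Let $T$ be the time of the $k$th acceptance. If $k=1$, then $T=1$. Otherwise $k\le m/4$, and

$$\mathbb ET=\sum_{i=0}^{k-1}\Big(1-\frac im\Big)^{-d}\le\int_0^ke^{2dw/m}\,\mathrm dw\le\frac m{2d}\big(\sqrt{1+y}-1\big)\le\frac M4.$$

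In both cases $\mathbb P\{T\le M\}\ge1/2$.

On the event $\{T\le M\}$, the points $Y_1,\dots,Y_k$ are among $X_1,\dots,X_M$. By Jensen's inequality, deleting terms from a Rademacher sum cannot increase the $p$th moment of its norm. Since $T$ is independent of the $Y_i$,

$$\frac12\,\mathbb E\sup_f\Big|\sum_{i\le k}\varepsilon_if(U_i)\Big|^p\le\mathbb E\sup_f\Big|\sum_{j\le M}\varepsilon_jf(X_j)\Big|^p\le(2M)^p\,\mathbb E\|P_M^{\rm iid}-P\|_{\mathcal F}^p.$$

The last step is desymmetrization for centered iid summands [28, Lemma 2.3.6]. Now split the sum in (3.2) into at most $2m/k$ blocks of at most $k$ rows. Exchangeability and Minkowski's inequality give (5.1), with factor $48M/k$.

*Lower bound.* Divide each stratum into $2m^4$ equal intervals, which divides $[0,1)^d$ into small cubes. Let $\mathcal F$ consist of the indicators of all unions of $m$ pairwise compatible small cubes. Each union has measure at most $1/(2M)$, and one of them contains every row of $U$. Hence $\|P_m-P\|_{\mathcal F}\ge1/2$.

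Let $N\ge1$ be the size of the largest pairwise compatible subset of $X_1,\dots,X_M$. Outside an event of probability at most $M^{-2}$, no two of these $M$ points share a small cube, and then $\|P_M^{\rm iid}-P\|_{\mathcal F}\le N/M$. A union bound gives

$$\mathbb P\{N\ge j\}\le\binom Mje^{-dj(j-1)/(2m)}\le\Big(\frac{eM}j\,e^{-d(j-1)/(2m)}\Big)^j.$$

Suppose that $j\ge1+8s$. If $y\le1$, then $s\ge M\log2$, so $j>M$ and the probability is zero. If $y>1$, then $s\ge(m/d)\log2$, and the expression in parentheses is at most $\frac{ey}{8\log2}(1+y)^{-4}\le\frac12$. Thus $(\mathbb EN^2)^{1/2}\le C(1+s)$, which proves the claim. ∎

Two choices of $M$ are of particular interest.

1. For $M=m$, the best constant in (5.1) has order $\min\{m,d/\log(1+d)\}$.
2. For $M=\lceil m/d\rceil$, we have $\Lambda\le2$, whereas $\Lambda\to\infty$ as $M/\lceil m/d\rceil\to\infty$. In particular, if iid sampling satisfies (1.1) for all sample sizes with constant $\kappa_0$, then LHS satisfies it with constant $Cd\kappa_0$.

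Recall that $\mathcal F\subset L^2(P)$ is *Donsker* if $\sqrt M(P_M^{\rm iid}-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

**Theorem 5.2 (Functional Central Limit Theorem).** *Fix $d$, and let $\mathcal F$ be a countable Donsker class. Then $\sqrt m(P_m-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process $\mathbb G^\circ$ with covariance $P(f^\circ g^\circ)$.*

*Proof.* By (3.2), $m\,\mathbb E|(P_m-P)f|^2\le36Pf^2$. The map $f\mapsto f^\circ$ is an orthogonal projection in $L^2(P)$. Truncation therefore extends (K4) to all $f\in L^2(P)$, and linearity gives convergence of the finite-dimensional distributions.

Let $\mathcal F_\delta$ be the set of differences $f-g$, with $f,g\in\mathcal F$, whose standard deviation is less than $\delta$. By [28, Corollary 2.3.12], the Donsker property implies that $\mathcal F$ is totally bounded for this semimetric, and that $\sqrt m\,\mathbb E\|P_m^{\rm iid}-P\|_{\mathcal F_{\delta_m}}\to0$ whenever $\delta_m\to0$. Theorem 5.1, with $M=m$ and $p=1$, gives the same limit for $P_m$. This is asymptotic equicontinuity, and weak convergence follows [28, Theorems 1.5.4 and 1.5.7]. ∎

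## 6. SAA GUARANTEES AND STOPPING IN FINITE TIME

In this section $z_m$ is built from a Latin hypercube sample with $m\ge2$, and $\|\cdot\|$ is the supremum norm on $\mathcal X$.

**Theorem 6.1 (Estimator Quality).** *The following hold for every $d$.*

*(a) Condition (1.1) holds with $\kappa_0=C(\sigma_0^2+nD^2PL^2)$ under Assumption 1, and with $\kappa_0=CB^2V$ under Assumption 2.*

*(b) If (1.1) holds and $0\le F\le B$, then for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\|z_m-z\|\le\sqrt{\kappa_0/m}+5B\sqrt{\log(1/\alpha)/m}.$$

*(c) Under Assumption 1, $\sqrt m(z_m^*-z^*)$ converges in distribution to $\min_{x\in\mathcal S^*}\mathbb G^\circ(F(x,\cdot))$. The limiting bias $\lim_m\sqrt m(z^*-\mathbb Ez_m^*)$ exists and is at most its value under iid sampling.*

*Proof.* (a) Apply (3.2) with $p=2$, and then (K1) conditionally on $U$. Under Assumption 1, first subtract the constant $z(x_0)$ from $F$. Then use $\mathbb E|\sum_i\varepsilon_i(F(x_0,U_i)-z(x_0))|^2=m\sigma_0^2$ and $\mathbb E\sum_iL(U_i)^2=mPL^2$.

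(b) Apply Corollary 4.2 to $g=m\|z_m-z\|$ with $a=2B$. If $\log(1/\alpha)>3m/2$, the claim follows from $\|z_m-z\|\le B$.

(c) Under Assumption 1 the class is Donsker [28, Theorems 2.5.6 and 2.7.11]. Theorem 5.2, applied on a countable dense subset of $\mathcal X$, gives weak convergence of $\sqrt m(z_m-z)$ in the space of continuous functions on $\mathcal X$. The minimum functional has Hadamard directional derivative $g\mapsto\min_{\mathcal S^*}g$ at $z$, so the delta method gives the limit law [25, Section 5.1]. Part (a) gives uniform integrability, so the means converge.

The same argument applies to iid sampling. Additive and non-additive parts are orthogonal, so the iid limit process is $\mathbb G^\circ$ plus an independent centered continuous Gaussian process. By Jensen's inequality, adding that process cannot increase the expected minimum. ∎

Part (a) verifies the uniform error condition of [22] when a fresh Latin hypercube sample is drawn at each outer iteration.

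The next result concerns problems without relatively complete recourse. There, one takes $A$ to be the set of inputs $u$ for which a given decision has no feasible second stage.

**Theorem 6.2 (Feasibility).** *Let $\mathcal A$ be a countable class of measurable sets of VC dimension at most $V$, where $V\ge1$, and let $\alpha\in(0,1)$. For every $d$, with probability at least $1-\alpha$,*

$$P(A)\le2P_m(A)+C\,\frac{V\log(m+1)+\log(1/\alpha)}m\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Put $H=\log2+V\log(m+1)$ and $t=\log(2m/\alpha)$. For $\rho\in(0,1]$, let $Z_\rho$ and $W_\rho$ be the suprema of $m|P_m(A)-P(A)|$ and $mP_m(A)$ over the sets with $P(A)\le\rho$. Empty suprema are zero.

By Sauer's lemma, $\mathcal A$ has at most $(m+1)^V$ traces on the sample. The maximal inequality for finitely many sub-Gaussian variables and (3.2) give $\mathbb EZ_\rho\le6\sqrt{2H\,\mathbb EW_\rho}$. Since $W_\rho\le m\rho+Z_\rho$, it follows that $\mathbb EW_\rho\le2m\rho+72H$.

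Apply Theorem 4.3 to the functions $\pm(\mathbf 1_A-P(A))$, for which $v\le\mathbb EW_\rho+m\rho^2$. With probability at least $1-\alpha/m$,

$$Z_\rho\le C\big(\sqrt{m\rho(H+t)}+H+t\big).$$

For a large enough $C'\ge1$, the right side is at most $m\rho/4$ whenever $m\rho\ge C'(H+t)$. At most $m$ of the values $\rho=1,\frac12,\frac14,\dots$ satisfy this condition, and we take a union bound over them.

If $P(A)<C'(H+t)/m$, the conclusion is immediate. Otherwise choose such a $\rho$ with $\rho/2<P(A)\le\rho$. Then $P_m(A)\ge P(A)-\rho/4\ge P(A)/2$. ∎

Finally, consider a sequential procedure whose $\nu$th outer iteration uses a Latin hypercube sample $U^\nu$ of predetermined size $m_\nu\ge2$. The samples may be dependent across iterations. The solver returns a point $\hat x^\nu$ and a bound $\Gamma_\nu\ge z_{m_\nu}(\hat x^\nu)-z^*_{m_\nu}$. Put

$$r_\nu=\mathbb E_\varepsilon\sup_x\Big|\frac1{m_\nu}\sum_i\varepsilon_iF(x,U_i^\nu)\Big|,\qquad t_\nu=\log\frac{\nu(\nu+1)}\alpha.$$

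**Theorem 6.3 (Stopping).** *Suppose that $0\le F\le B$, and let $\alpha\in(0,1)$. For every $d$, with probability at least $1-\alpha$,*

$$z(\hat x^\nu)-z^*\le\Gamma_\nu+12r_\nu+70B\sqrt{t_\nu/m_\nu}\qquad\text{for all }\nu\ge1.\tag{6.1}$$

*Proof.* The function $g=m_\nu(\|z_{m_\nu}-z\|-6r_\nu)$ has nonpositive mean by (3.2), and it changes by at most $14B$ between adjacent samples. Corollary 4.2 gives $g\le35B\sqrt{m_\nu t_\nu}$ with probability at least $1-e^{-t_\nu}$. This bound is trivial if $t_\nu>3m_\nu/2$. Now use $\sum_\nu e^{-t_\nu}=\alpha$ and $z(\hat x^\nu)-z^*\le\Gamma_\nu+2\|z_{m_\nu}-z\|$. ∎

One may thus stop as soon as the right side of (6.1) falls below the target accuracy, without a separate validation sample. Under Assumption 1 or 2, (K1) gives $\mathbb Er_\nu=O(m_\nu^{-1/2})$. The rule then stops almost surely if $\Gamma_\nu\to0$ and $\log\nu/m_\nu\to0$. Computing $r_\nu$ may be hard, but (6.1) remains valid with any upper bound in its place, such as one obtained from (K1).

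## 7. SCRAMBLED NETS

Fix an integer base $b\ge2$. A set of $m=b^r$ points is a *$(t_0,r,d)$-net* if every product of $b$-adic intervals of volume $b^{t_0-r}$ contains exactly $b^{t_0}$ of them.

*Nested uniform scrambling* draws an independent uniform permutation of the $b$ digits for each coordinate and each finite digit string. Each digit of a point is replaced by its image under the permutation indexed by its coordinate and by the original digits that precede it [21]. We write $P_m^{\rm scr}$ for the empirical measure of the scrambled points.

The positive result comes from finding a Latin hypercube sample inside the net.

**Theorem 7.1 (Upper Bound).** *Consider a scrambled $(t_0,r,d)$-net with $m=b^r$ points, and let $k=b^{\lfloor(r-t_0)/d\rfloor}$. For every integrable $f:[0,1)^d\to\mathbb R^J$,*

$$P_m^{\rm scr}f\preceq P_kf,$$

*where $P_k$ is the empirical measure of a Latin hypercube sample of size $k$. Hence, if a countable class satisfies $\mathbb E\|P_M^{\rm iid}-P\|_{\mathcal F}^2\le\kappa_0/M$ for all $M$, then*

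$$\mathbb E\|P_m^{\rm scr}-P\|_{\mathcal F}^2\le Cd\,b^{1+t_0/d}\,\kappa_0\,m^{-1/d}.$$

*Proof.* Write $k=b^q$. Each of the $k^d$ grid cubes of side $1/k$ contains the same number of points of the unscrambled net. Independently of the scrambling, draw independent uniform permutations $\gamma_1,\dots,\gamma_d$ of $[k]$. For each $i\in[k]$, select a uniform net point in the cube indexed by $(\gamma_1(i),\dots,\gamma_d(i))$.

Each selected point is uniform over the net. Given the scrambling, the average of $f$ over the $k$ scrambled selected points therefore has mean $P_m^{\rm scr}f$.

In coordinate $\ell$, the scrambling acts on the first $q$ digits as a permutation $\rho_\ell$ of $[k]$. The permutations $\rho_\ell\circ\gamma_\ell$ are independent and uniform. The selected points have distinct $q$-digit prefixes in every coordinate, so their later digits are scrambled by disjoint families of permutations. Those digits are thus independent and uniform, given the selection and the $\rho_\ell$. The scrambled selected points consequently form a Latin hypercube sample of size $k$.

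This proves the first claim. The second follows from Theorem 5.1 with $M=\lceil k/d\rceil$, since $k\ge b^{-1-t_0/d}m^{1/d}$. ∎

The exponent cannot be improved, because the first few digits of all the scrambled points are determined by few random permutations.

**Theorem 7.2 (Lower Bound).** *Fix $b$, $d$ and any sequence of points in $[0,1)^d$. Let $P_m^{\rm scr}$ refer to its first $m$ points after nested uniform scrambling.*

*(a) There is a countable uniformly bounded class $\mathcal F$ with $\sup_NN\,\mathbb E\|P_N^{\rm iid}-P\|_{\mathcal F}^2<\infty$ such that, almost surely,*

$$\|P_m^{\rm scr}-P\|_{\mathcal F}\ge c_{b,d}\,m^{-1/(2d)}\qquad\text{for all }m\ge1.$$

*Here $c_{b,d}>0$ depends only on $b$ and $d$.*

*(b) Suppose that the integers $n$ and $M$ satisfy $1\le M\le\frac14\big(n/(8db\log b)\big)^d$. There is a 2SLP with $n$ first-stage variables, in which only the right-hand side is random, that satisfies Assumption 1 with $\sigma_0=0$ and $D^2PL^2=4$ and has the following property. Almost surely, for every $m\le M$, the sample-path problem built from $P_m^{\rm scr}$ has an optimal solution whose true optimality gap is at least $3/8$.*

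*Proof.* Given $M$, let $q$ be the least integer with $b^{qd}\ge4M$, so that $b^q\le b(4M)^{1/d}$. Consider the union of the grid cubes of side $b^{-q}$ occupied by the first $M$ scrambled points. This union is determined by $d(b^q-1)/(b-1)$ digit permutations. Let $\mathcal A_M$ be the family of its possible values. Since $b!\le b^{b-1}$,

$$\log|\mathcal A_M|\le H_M:=db(4M)^{1/d}\log b.$$

Every $A\in\mathcal A_M$ has $P(A)\le1/4$. Almost surely, one of these sets contains all of the first $M$ scrambled points.

(a) Let $\mathcal F$ consist of the functions $H_M^{-1/2}\mathbf 1_A$, where $A\in\mathcal A_M$ and $M$ ranges over the powers of 2. Choosing $m\le M<2m$ gives $\|P_m^{\rm scr}-P\|_{\mathcal F}\ge\frac34H_{2m}^{-1/2}$.

For $w\ge1$, Hoeffding's inequality and a union bound give

$$\mathbb P\big\{N\|P_N^{\rm iid}-P\|_{\mathcal F}^2>w\big\}\le2\sum_{j\ge0}e^{(1-2w)H_{2^j}}\le2\sum_{j\ge0}e^{-wH_{2^j}}.$$

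Integrating over $w$ bounds $N\,\mathbb E\|P_N^{\rm iid}-P\|_{\mathcal F}^2$ by $1+2\sum_jH_{2^j}^{-1}$, which is finite.

(b) The hypothesis says that $H_M\le n/8$. By Hoeffding's inequality, a vector in $\{-1,1\}^n$ has inner product greater than $n/2$ with at most a fraction $e^{-n/8}$ of $\{-1,1\}^n$. A greedy choice thus gives vectors $v_A\in\{-1,1\}^n$, $A\in\mathcal A_M$, with pairwise inner products at most $n/2$. Let $\mathcal X=[-1,1]^n$ and

$$F(x,u)=\min\Big\{y\ge0:\ y\ge\frac{v_A^\top x}n-\frac12-\mathbf 1_A(u)\ \text{ for all }A\in\mathcal A_M\Big\}.$$

Then $F\ge0$ and $F(0,\cdot)=0$, so $z^*=0$. Assumption 1 holds with $x_0=0$, $L=n^{-1/2}$ and $D=2\sqrt n$. Also, $F(v_A,u)=\frac12\mathbf 1\{u\notin A\}$. If $A$ contains the first $M$ scrambled points, then $v_A$ has sample-path cost 0 and true cost at least $3/8$. ∎

On the problems in part (b), Theorem 6.1 bounds the mean squared uniform error of LHS by $Cn/m$. The first claim of Theorem 7.1 then bounds that of a scrambled net by $Cn/k$. For fixed $b$, $t_0$, $d$ and a small fixed accuracy, the worst-case sample size of a scrambled net on these problems therefore has exact order $n^d$.

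## 8. CONCLUDING REMARKS

Symmetrization for integrable classes, and Talagrand's inequality for bounded classes, hold under LHS with constants independent of the number of random inputs. This justifies LHS within sequential SAA under standard Lipschitz or VC conditions. Bounds that rely on special properties of iid points also transfer, at the price given by Theorem 5.1. Scrambled nets show that a variance bound at each fixed decision is not enough for such a transfer.

We have not optimized the constants, and those in Section 4 are too large for tight numerical confidence intervals. The results of Section 7 concern worst cases and do not conflict with the fast convergence of nets on smooth integrands. We leave open the best constant in Theorem 3.1, and whether a design that also stratifies all pairs of coordinates can satisfy a dimension-free symmetrization inequality.
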